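# Realizable and Agnostic Learning Differ Unless Everything Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many concept classes can be learned efficiently from clean labels, but appear hard to learn from corrupted ones. For distribution-free learning with unrestricted hypotheses, the known evidence rests on conjectures about particular problems, such as noisy parity, lattices, or random constraint satisfaction.

We show that no such conjecture is needed, by constructing three classes:

1. An explicit class that is efficiently learnable from statistical queries, and is *complete* for agnostic learning. An efficient agnostic learner for it gives one for all polynomial-size circuits.
2. A class that is efficiently learnable with random classification noise but not with Massart noise, assuming only one-way functions.
3. A class that is efficiently learnable with Massart noise, and is again complete for agnostic learning. Here algorithms receive polynomial advice.

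In particular, *efficient realizable learning and efficient agnostic learning differ if and only if some class of polynomial-size circuits is hard to learn agnostically.* This is the weakest possible assumption for the separation.

## 1 Introduction

Conjunctions, halfspaces and parities can all be learned in polynomial time from correctly labeled examples, under any input distribution. No comparable algorithm is known for any of them when a small constant fraction of the labels is corrupted adversarially. The obstacle is computational, since polynomially many examples suffice in both cases.

The hardness of learning itself follows from any one-way function [Val84, GGM86, HILL99]. The additional hardness caused by noise has so far required more specific assumptions. We ask:

> *Q1. What assumption is needed for some efficiently learnable class to become hard under label noise?*
>
> *Q2. Can the standard models of label noise be separated from one another under generic assumptions?*

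Let $\mathcal D$ be a distribution over examples $(x,y)$ with binary labels, and let $\mathcal C$ be a class of functions with polynomial-size circuits. Write

$$\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y],\qquad \mathrm{OPT}(\mathcal C)=\min_{c\in\mathcal C}\mathrm{err}(c).$$

A learner must find a circuit $h$, not necessarily in $\mathcal C$, with $\mathrm{err}(h)\le \mathrm{OPT}(\mathcal C)+\varepsilon$. The distribution of $x$ is always arbitrary. The four standard models differ in what they promise about $y$:

- **(A) Realizable** [Val84]: $y=c(x)$ for some $c\in\mathcal C$.
- **(B) Random classification noise** [AL88]: the label $c(x)$ is flipped with probability exactly $\eta$.
- **(C) Massart noise** [Slo88, MN06]: it is flipped with an unknown probability $\eta(x)\le\eta$.
- **(D) Agnostic** [KSS94]: nothing is promised.

In (B) and (C), "learnable" means learnable for every constant $\eta<1/2$. Learnability in any model implies learnability in the earlier ones.

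**Contributions.** If every class is efficiently agnostically learnable, as happens when $\mathsf{NP}\subseteq\mathsf{BPP}$, then the four models coincide. We answer Q1 by showing that (A) and (D) can coincide in no other way (Theorem 2):

> *If every efficiently learnable class is efficiently agnostically learnable, then every class is.*

Under one-way functions the separation is very strong. Corrupting an inverse-polynomial fraction of the labels makes an efficiently learnable class hard to learn even weakly (Theorem 1).

For Q2, we separate (B) from (C) using any one-way function (Theorem 3). For algorithms with advice, we separate (C) from (D) under the minimal assumption (Theorem 4). Thus, if one-way functions exist, the collections of classes efficiently learnable with advice satisfy

$$\boxed{\ \text{agnostic}\ \subsetneq\ \text{Massart noise}\ \subsetneq\ \text{random classification noise}\ }$$

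**Remark.** Our classes are built to compare the models, and give no new hardness for natural classes such as halfspaces. We also do not separate (A) from (B). All three classes tolerate random classification noise.

### 1.1 Related Work

Realizable and agnostic learning are statistically equivalent in great generality, but the reduction of Hopkins et al. [HKLM22] takes exponential time. Kearns, Schapire and Sellie [KSS94] showed that agnostically learning conjunctions is at least as hard as learning DNF formulas. Other separations follow from noisy parity [BFKL93], lattice problems [FGKP09, Tie23], random constraint satisfaction [Dan16], and local pseudorandom generators with polynomial stretch [DV21]. None of these assumptions is known to follow from one-way functions. Each implies the assumption of our Theorem 2.

Halfspaces are efficiently learnable with random classification noise [BFKV98], and to error $\eta+\varepsilon$ with Massart noise [DGT19]. Assuming subexponential hardness of Learning with Errors, Diakonikolas et al. [DKMR22] showed that efficient learners must incur error $\Omega(\eta)$ even when $\mathrm{OPT}\le 2^{-\log^c n}$, for any $c<1$. This separates (B) from (C), and is the closest result to Theorem 3. For our class, one-way functions rule out error $\eta-n^{-b}$ even when $\mathrm{OPT}\le n^{-b}$.

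Generic assumptions have been used to separate other learning models. One method embeds an encoding of a secret key in the concept [DGR99, Fel09, BHMS26]. For test-time perturbations, Nakkiran [Nak19] and Gourdeau et al. [GKKW19] pair a hard function with a shortcut that an adversary can erase, so that the corrupted data can be simulated. Our hardness arguments use both ideas. Construction 2 also uses Blum's device [Blu94] of revealing the keys to the right of a path in a pseudorandom tree. The new ingredient is a shortcut that label noise can erase, but that no input distribution can avoid.

To our knowledge, these are the first distribution-free separations among (A)–(D) from generic assumptions. We know of no earlier distribution-free separation of (C) from (D), at error $\mathrm{OPT}+\varepsilon$, under any standard assumption.

### 1.2 Overview of Our Constructions

Let $g_K$ be a hard-to-learn circuit with description $K$. For a *fixed* input distribution, a separation is easy. One writes $K$ in the labels of a few special inputs and lets the adversary erase them.

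This fails for distribution-free learning, because the distribution may avoid the special inputs. The difficulty is general: whatever the adversary corrupts, the uncorrupted part of the data is itself a realizable distribution, and must be learnable.

**Construction 1.** We write $K$ in the *absence* of positive examples. A randomness extractor assigns to each input $x$ a small set $\Gamma(x)$ of points in a plane $\mathbb F_q^2$. The key is encoded as the graph of a polynomial. The concept equals $g_K(x)$, except that it is $0$ whenever $\Gamma(x)$ meets this graph. Then:

1. If the positive examples are concentrated on few inputs, the learner memorizes them.
2. Otherwise their sets $\Gamma(x)$ cover most of the plane. The uncovered points include the graph, and list decoding recovers $K$.
3. Under any distribution, some vertical shift of the graph affects very few inputs. An adversary can change their labels back to $g_K$.

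**Construction 2.** A Massart adversary cannot restore $g_K$, since it can only add random flips. We therefore make $g_K$ pseudorandom, with an $\eta$ fraction of ones. Random flips then fill the affected region with labels that look like all the others.

There is a circularity, because the location of the noise depends on the key. We remove it by ordering the inputs and letting each input carry information only about the keys of later inputs.

**Construction 3.** To survive Massart noise, the key must force labels of both signs. We use a halfspace in a random feature space. Its normal vector is a codeword for $K$, and *ties are broken by $g_K$*.

If the data lie far from the hyperplane, the noisy labels correlate with the normal vector. If they lie close to it, the second moment matrix reveals the normal vector. In both cases we recover $K$. An agnostic adversary, however, can relabel every input by $g_K$.

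## 2 Formal Constructions

This section gives the definitions and theorems. All proofs are in Appendix A.

**Definition 1 (Classes and Learners).** Let $\mathrm{CIRC}_{n,s}=\{g_K:K\in\{0,1\}^s\}$ be the circuits on $\{0,1\}^n$ with $s$-bit descriptions. The encoding allows padding, and invalid strings describe the zero function.

A *class* is a family of sets $\mathcal C_{n,s}$ of Boolean functions with circuits of size $\mathrm{poly}(n,s)$. The functions in $\mathcal C_{n,s}$ share a domain, which is $\{0,1\}^n$ unless stated otherwise.

An *efficient learner* receives $n,s,\varepsilon$ and independent examples, runs in time $\mathrm{poly}(n,s,1/\varepsilon)$, and succeeds with probability at least $2/3$. A learner *with advice* also receives a string of polynomial length that depends only on $n$, $s$ and $\lceil1/\varepsilon\rceil$.

Repetition and validation amplify the success probability. An efficient agnostic learner for $\mathrm{CIRC}$ gives one for every class. Throughout, one-way functions are secure against polynomial-size circuits.

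A *statistical query* (SQ) learner works in the realizable model. In place of examples, it receives estimates of $\Pr[\chi(x,y)=1]$ for polynomial-time predicates $\chi$ of its choice. It is efficient if its running time and inverse tolerance are polynomial. Efficient SQ learnability implies efficient learnability in both (A) and (B) [Kea98].

The first two constructions use the following functions.

**Lemma 1 (Masks).** For all $n,\ell\ge1$ and $\delta\in(0,1]$, there are a power of two $q=\mathrm{poly}(n,\ell,1/\delta)$ and functions
$$m_{K,a}:\{0,1\}^n\to\{0,1\},\qquad K\in\{0,1\}^\ell,\ a\in\mathbb F_q,$$
uniformly computable in time $\mathrm{poly}(n,\ell,1/\delta)$, with the following properties.

1. For every $K$ and $x$, we have $\Pr_a[m_{K,a}(x)=0]\le\delta$ for uniform $a$.
2. Let $\mu$ be a measure supported on $\{x:m_{K,a}(x)=1\}$, with total mass at least $\alpha>0$ and with $\mu(x)\le\alpha/q^4$ for all $x$. A polynomial-time decoder, given $\alpha$ and estimates within $\alpha/(8q^2)$ of the measures of $q^2$ fixed, efficiently decidable sets, outputs a list of at most $q$ pairs that contains $(K,a)$.

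The decoder's time and list-size bounds hold on all inputs.

### 2.1 Construction 1

**Definition 2 (Construction 1).** Fix an integer $b\ge1$. Take the masks with $\ell=s$ and $\delta=s^{-b}$, and set
$$\mathcal C^1_{n,s}=\{\,g_K\cdot m_{K,a}\ :\ K\in\{0,1\}^s,\ a\in\mathbb F_q\,\}.$$

**Theorem 1.** The class $\mathcal C^1$ has the following properties.

1. It is efficiently SQ learnable. It is also learnable online, with polynomially many mistakes and polynomial time per round.
2. For every distribution $\mathcal D$,
$$\mathrm{OPT}(\mathcal C^1_{n,s})\le \mathrm{OPT}(\mathrm{CIRC}_{n,s})+s^{-b}.$$
3. Suppose a polynomial-time algorithm reaches error $1/2-1/\mathrm{poly}(n,s)$, with probability at least $2/3$, whenever $\mathrm{OPT}(\mathcal C^1_{n,s})\le s^{-b}$. Then every class is efficiently learnable in the realizable model, and one-way functions do not exist.

The rate $s^{-b}$ cannot be made negligible, since a learner that uses $m$ examples is unlikely to see any noise of rate $o(1/m)$.

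**Theorem 2 (Completeness).** The following are equivalent.

1. Every class that is efficiently learnable in the realizable model is efficiently agnostically learnable.
2. $\mathcal C^1$ is efficiently agnostically learnable.
3. Every class is efficiently agnostically learnable.

### 2.2 Construction 2

Let $G:\{0,1\}^n\to\{0,1\}^{2n}$ be a pseudorandom generator. One exists if one-way functions do [HILL99]. View strings of length at most $n$ as the nodes of a binary tree. As in [GGM86], a root key $k_\emptyset\in\{0,1\}^n$ gives every node a key through $(k_{u0},k_{u1})=G(k_u)$.

For a node $w$, let
$$R(w)=\{u1: u0\text{ is a prefix of }w\}.$$
A leaf is *to the right of* $w$ if it has a prefix in $R(w)$.

**Definition 3 (Construction 2).** Fix an integer $b\ge 1$. Take the masks with $\ell=n^2+n$ and $\delta=n^{-b-1}/(n+1)$. A concept is specified by a root key, a shift $a\in\mathbb F_q$, and an integer $0\le t<2^n$.

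Let $K_w$ consist of $t$ and the keys $(k_v)_{v\in R(w)}$, ordered by depth and padded to $\ell$ bits. Reading $k_x$ as an integer, define
$$\mathrm{live}(x)=\prod_{w\text{ a prefix of }x}m_{K_w,a}(x),\qquad c(x)=\mathbf 1\{k_x<t\}\cdot\mathrm{live}(x).$$
These concepts form $\mathcal C^2_n$, which does not depend on $s$.

**Theorem 3.** Assume one-way functions exist. The class $\mathcal C^2$ has the following properties.

1. It is efficiently SQ learnable, and hence efficiently learnable with random classification noise.
2. Fix any $\eta\in(0,1/2)$. No polynomial-time algorithm, even with advice, reaches error $\eta-n^{-b}$ with probability at least $2/3$ on all instances with Massart noise of rate $\eta$. This holds even if $x$ is uniform and $\mathrm{OPT}(\mathcal C^2_n)\le n^{-b}$.

### 2.3 Construction 3

In this construction, labels and circuit outputs are written as $\pm1$. For a large absolute integer $C$, put
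$$B=C(n+s),\qquad \rho=\frac1{4sB^2}.$$

We use a code $K\mapsto r_K$ from $\{0,1\}^s$ to $\{\pm1\}^L$, with even length $L=\mathrm{poly}(s,1/\rho)$ and polynomial-time encoding. Given any $e\in\{\pm1\}^L$, one can list in polynomial time all $K$ with $\langle e,r_K\rangle\ge\rho^2L/4$. Reed–Solomon codes concatenated with Hadamard codes have these properties [STV01].

Let $T=L^2+200s^2B^4$, and let $J$ be the least power of two that is at least $2Bs^2(L+1)^2$. The domain is $X=\{0,1\}^n\times[J]$. For a map $\phi:X\to\{\pm1\}^L$, write
$$\sigma_K(x)=\frac{\langle r_K,\phi(x)\rangle}{\sqrt L},\qquad p=\binom{L}{L/2}2^{-L}\ge\frac1{L+1}.$$
We use the convention $\mathrm{sgn}(0)=0$.

**Lemma 2 (Features).** There is a map $\phi$, computed by a circuit of size $\mathrm{poly}(n,s)$, with the following properties.

1. $|\sigma_K(x)|\le B$ for all $K$ and $x$.
2. For all distinct $x_1,\dots,x_T\in X$ and all signs $y_1,\dots,y_T$,
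$$\Big\|\frac1T\sum_i y_i\phi(x_i)\Big\|_2\le B,\qquad \Big\|\frac1T\sum_i\phi(x_i)\phi(x_i)^\top-I\Big\|_F\le B.$$
3. For all $K$ and $z\in\{0,1\}^n$, with $j$ uniform in $[J]$,
$$\big|\Pr_j[\sigma_K(z,j)=0]-p\big|\le \frac ps,\qquad \big|\mathbb E_j\,\mathrm{sgn}\,\sigma_K(z,j)\big|\le \frac ps.$$

**Definition 4 (Construction 3).** Fix such a map for each $n,s$. The class $\mathcal C^3_{n,s}$ consists of the functions
$$c_K(z,j)=\begin{cases}\mathrm{sgn}\,\sigma_K(z,j)&\text{if }\sigma_K(z,j)\ne0,\\ g_K(z)&\text{if }\sigma_K(z,j)=0,\end{cases}\qquad K\in\{0,1\}^s.$$

**Theorem 4.** The class $\mathcal C^3$ has the following properties.

1. Given $\phi$ as advice, it is efficiently learnable with Massart noise whenever $1-2\eta\ge1/s$, and also at every constant rate $\eta<1/2$.
2. If it is efficiently agnostically learnable with advice, then so is every class.

Hence, for algorithms with advice, Massart and agnostic learning differ if and only if some class is hard to learn agnostically. In particular, they differ if one-way functions exist.

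## References

- [AL88] D. Angluin, P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- [BFKL93] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- [BHMS26] G. Blanc, Y. Huang, T. Malkin, R. Servedio. Is nasty noise actually harder than malicious noise? SODA 2026.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
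- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- [Fel09] V. Feldman. On the power of membership queries in agnostic learning. *JMLR*, 2009.
- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
- [GKKW19] P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. On the hardness of robust classification. NeurIPS 2019.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.
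- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- [KMV08] A. Kalai, Y. Mansour, E. Verbin. On agnostic boosting and parity learning. STOC 2008.
- [KSS94] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- [Nak19] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv, 2019.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- [Slo88] R. Sloan. Types of noise in data for concept learning. COLT 1988.
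- [STV01] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.
- [Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
- [Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.

## A Proofs

**Proof of Lemma 1.** We use the extractors of [GUV09], in the following form. There is an absolute constant $C_0$ such that, for all $\kappa\le n$ and $\zeta\in(0,1)$, there is an explicit polynomial-time map
$$\mathrm{Ext}:\{0,1\}^n\times[\Delta]\to\{0,1\}^{\lfloor\kappa/2\rfloor},\qquad \Delta\le(2n/\zeta)^{C_0},$$
with this property. If no value of $x$ has probability above $2^{-\kappa}$, and $i$ is independent and uniform, then $\mathrm{Ext}(x,i)$ is within total variation distance $\zeta$ of uniform. The bound on $\Delta$ does not depend on $\kappa$.

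Set $\zeta=1/(8\ell)$. Let $q$ be the least power of two that is at least $\max\{4\ell,(2n/\zeta)^{C_0}/\delta\}$. Put $\kappa=4\log_2q$, and identify the extractor's range with $\mathbb F_q^2$. If $\kappa>n$, no measure meets the hypotheses of property (2), and we use a constant map with $\Delta=1$.

Define $\Gamma(x)=\{\mathrm{Ext}(x,i):i\in[\Delta]\}$ and
$$P_{K,a}(Z)=a+\sum_{i=1}^{\ell}K_iZ^i,\qquad m_{K,a}(x)=\mathbf 1\{P_{K,a}(u)\ne v\text{ for all }(u,v)\in\Gamma(x)\}.$$

*Property (1).* Each point of the plane lies on the graph of $P_{K,a}$ for exactly one $a$. Therefore $\Pr_a[m_{K,a}(x)=0]\le\Delta/q\le\delta$.

*Property (2).* For each $\xi\in\mathbb F_q^2$, the decoder receives an estimate of $\mu\{x:\xi\in\Gamma(x)\}$. Let $H$ be the set of points whose estimate is at most $\alpha/(8q^2)$. On the graph of $P_{K,a}$ the true value is zero, so $H$ contains this graph.

Let $\nu$ be the law of $\mathrm{Ext}(x,i)$ when $x$ is drawn from the normalization of $\mu$. The normalized measure has atoms of mass at most $q^{-4}$, so $\nu$ is $\zeta$-close to uniform. For $\xi\in H$,
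$$\alpha\,\nu(\xi)\le\mu\{x:\xi\in\Gamma(x)\}\le\frac{\alpha}{4q^2}.$$
Thus $\zeta\ge |H|/q^2-\nu(H)\ge|H|/(2q^2)$, which gives $|H|\le q^2/(4\ell)$. On inputs where this bound fails, the decoder returns the empty list.

We finish with Sudan's interpolation argument [Sud97]. Consider polynomials $Q(Z,Y)$ with $\deg_ZQ<q/2$ and $\deg_YQ\le q/(2\ell)$. They have
$$\frac q2\left(\Big\lfloor\frac q{2\ell}\Big\rfloor+1\right)>\frac{q^2}{4\ell}\ge|H|$$
coefficients, so linear algebra finds a nonzero $Q$ that vanishes on $H$.

The polynomial $Q(Z,P_{K,a}(Z))$ has degree less than $q$ and vanishes on all of $\mathbb F_q$. It is therefore zero, and $Y-P_{K,a}(Z)$ divides $Q$. Factoring $Q$ takes time $\mathrm{poly}(q)$ and gives at most $q$ factors of this form. The decoder outputs the corresponding pairs. ∎

**A common first step.** The SQ learners for Constructions 1 and 2 begin in the same way. Let
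$$\mu(S)=\Pr[x\in S,\ y=1],\qquad \alpha=\frac{\varepsilon}{2(n+2)},\qquad\theta=\frac\alpha{q^4}.$$
Write $[w]$ for the set of leaves with prefix $w$. Starting at the root, estimate $\mu([w])$ within $\theta/4$. If the estimate is at least $3\theta/4$, keep $w$ and examine its children.

The resulting set $W$ contains every node with $\mu([w])\ge\theta$. Each of its nodes has $\mu([w])\ge\theta/2$, so it has at most $2/\theta$ nodes per level.

Let $A$ be the set of leaves in $W$, and let $\mu'$ be the restriction of $\mu$ to the complement of $A$. Then:

- Every point of $A$ is a positive example, so the error of $\mathbf 1_A$ is the total mass of $\mu'$.
- Every atom of $\mu'$ has mass less than $\alpha/q^4$.
- One statistical query estimates $\mu'(S)$ for any efficiently decidable $S$.

It now suffices to produce polynomially many candidates, one of which has error at most $\varepsilon/2$. The learner estimates each candidate's error within $\varepsilon/4$ and outputs the best.

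**Proof of Theorem 1.** *Property (1).* Let the target be $g_K\cdot m_{K,a}$. Run the decoder on $\mu'$. The candidates are $\mathbf 1_A$ and the concepts named in the decoder's list.

If $\mu'$ has total mass below $\alpha$, then $\mathbf 1_A$ has error at most $\varepsilon/2$. Otherwise $\mu'$ meets the hypotheses of Lemma 1, since every positive example has $m_{K,a}(x)=1$. In that case the target is a candidate.

The online learner first predicts $1$ only on inputs already seen to be positive. If it makes $q^4$ mistakes, it holds $q^4$ distinct positive inputs. It runs the decoder on their uniform distribution, with $\alpha=1$. From then on it follows any listed concept, discarding it after a mistake. It makes at most $q^4+q$ mistakes in all.

*Property (2).* Let $g_K$ be an optimal circuit for $\mathcal D$. By Lemma 1,
$$\mathbb E_a\,\mathrm{err}(g_K\cdot m_{K,a})\le\mathrm{err}(g_K)+\mathbb E_x\Pr_a[m_{K,a}(x)=0]\le\mathrm{err}(g_K)+s^{-b}.$$
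Some $a$ does at least as well as the average.

*Property (3).* By property (2), every distribution labeled by a circuit in $\mathrm{CIRC}_{n,s}$ has $\mathrm{OPT}(\mathcal C^1_{n,s})\le s^{-b}$. The assumed algorithm is therefore a distribution-free weak learner for $\mathrm{CIRC}$. Boosting [Sch90] turns it into an efficient realizable learner for $\mathrm{CIRC}$, and hence for every class. Such a learner breaks every pseudorandom function family, and these families exist if one-way functions do [GGM86, HILL99]. ∎

**Proof of Theorem 2.** Statement (1) implies (2) by Theorem 1(1), and (3) clearly implies (1).

Assume (2). To learn $\mathrm{CIRC}_{n,s}$ agnostically with accuracy $\varepsilon$, set $s'=\max\{s,\lceil2/\varepsilon\rceil\}$. Run the learner for $\mathcal C^1_{n,s'}$ on the same examples, with accuracy $\varepsilon/2$. By Theorem 1(2), its error is at most
$$\mathrm{OPT}(\mathrm{CIRC}_{n,s'})+1/s'+\varepsilon/2\le\mathrm{OPT}(\mathrm{CIRC}_{n,s})+\varepsilon.$$
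This proves (3). ∎

**Proof of Theorem 3.** We use two facts about the tree.

(i) From $(x,K_x,a)$ one can efficiently compute $\mathrm{live}(x)$. This is because $R(w)\subseteq R(x)$ for every prefix $w$ of $x$.

(ii) If $x$ is to the right of $w$, then from $(x,w,K_w,a)$ one can efficiently compute $k_x$ and $K_x$, and hence $\mathrm{live}(x)$ and $c(x)$. To see this, let $u1\in R(w)$ be a prefix of $x$. Each node of $R(x)$ either belongs to $R(u)\subseteq R(w)$ or is a descendant of $u1$.

*Property (1).* For each $w\in W$, run the decoder on the restriction of $\mu'$ to $[w]$. Each returned pair defines a candidate. To the right of $w$, the candidate treats the pair as $(K_w,a)$ and applies (ii). Elsewhere it equals $\mathbf 1_A$. We also include $\mathbf 1_A$ itself, which suffices if $\mu'$ has total mass below $\alpha$.

Otherwise, order the nodes in post-order: left subtree, right subtree, then root. Let $w$ be the first node with $\mu'([w])\ge\alpha$. It belongs to $W$, since $\alpha\ge\theta$. It is not a leaf, since the atoms of $\mu'$ have mass below $\theta$.

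Every positive $x\in[w]$ has $m_{K_w,a}(x)=1$. By Lemma 1, the decoder's list for $w$ contains $(K_w,a)$, so one candidate is correct everywhere to the right of $w$.

The remaining leaves lie below the two children of $w$, or below one of at most $n$ left siblings of nodes on the path to $w$. All these nodes precede $w$, so each has $\mu'$-mass below $\alpha$. The candidate's error is at most $(n+2)\alpha=\varepsilon/2$.

*Property (2).* Set $t=\lfloor\eta2^n\rfloor$ and $\eta_n=t/2^n$. Choose the root key and $a$ independently and uniformly. An example consists of a uniform $x$ and the label
$$y=\begin{cases}\mathbf 1\{k_x<t\}&\text{if }\mathrm{live}(x)=1,\\ \text{a fresh Bernoulli}(\eta_n)\text{ bit}&\text{if }\mathrm{live}(x)=0.\end{cases}$$
In the first case $y=c(x)$. In the second, $c(x)=0$ is flipped with probability $\eta_n\le\eta$. This is therefore Massart noise of rate $\eta$.

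For every root key, Lemma 1 gives
$$\mathbb E_a\Pr_x[\mathrm{live}(x)=0]\le(n+1)\delta=n^{-b-1}.$$
By Markov's inequality, $\mathrm{OPT}\le n^{-b}$ with probability at least $1-1/n$.

We claim that any $m=\mathrm{poly}(n)$ examples are computationally indistinguishable from *null* examples, whose labels are $\mathrm{Bernoulli}(\eta_n)$ bits independent of the inputs.

The inputs are distinct except with probability $m^22^{-n}$. Fix $a$ and distinct inputs, and name them $x_1<\dots<x_m$ in lexicographic order. Let $\mathcal H_i$ be the experiment in which the labels of $x_1,\dots,x_i$ are replaced by fresh $\mathrm{Bernoulli}(\eta_n)$ bits. Then $\mathcal H_0$ is the real experiment and $\mathcal H_m$ is the null experiment.

For any fixed leaf $x$, the keys in $(K_x,k_x)$ are jointly pseudorandom. Indeed, walk down the path to $x$ and replace the $n$ outputs of $G$ by uniform strings, one at a time. At each step the seed is uniform and is used nowhere else. It follows that $(K_x,k_x)$ is indistinguishable from $(K_x,U)$, where $U$ is an independent uniform key.

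Given a pair $(K_{x_i},k)$, we generate all labels efficiently as follows.

- The labels before $x_i$ are fresh $\mathrm{Bernoulli}(\eta_n)$ bits.
- We compute $\mathrm{live}(x_i)$ by (i). If it is $1$, the label of $x_i$ is $\mathbf 1\{k<t\}$. Otherwise it is a fresh $\mathrm{Bernoulli}(\eta_n)$ bit.
- The labels after $x_i$ follow the real rule, using (ii) with $w=x_i$.

If $k=k_{x_i}$, this produces $\mathcal H_{i-1}$. If $k=U$, the label of $x_i$ is an independent $\mathrm{Bernoulli}(\eta_n)$ bit whatever the value of $\mathrm{live}(x_i)$, so it produces $\mathcal H_i$. Summing over the $m$ steps proves the claim.

Now suppose a learner as in the statement exists. Run it, and accept if its hypothesis has empirical error at most $\eta-n^{-b}/2$ on $n^{2b+1}$ fresh examples. By Hoeffding's inequality, this test accepts real examples with probability at least $2/3-o(1)$. On null examples every hypothesis has error at least $\eta_n\ge\eta-2^{-n}$, so the test accepts with probability $o(1)$. This contradicts the claim. ∎

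**Proof of Lemma 2.** Choose $\phi$ so that its values are uniform and $\max\{T,J\}$-wise independent. For example, take the first $L$ output bits of a random polynomial of degree below $\max\{T,J\}$ over the field of size $\max\{2^L,|X|\}$. This map has a circuit of polynomial size.

Since $L$ and $J$ are polynomial in $B$, we have $\log_2|X|\le B/C+O(\log B)$, with an absolute implied constant. We show that each property fails with probability at most $1/10$ when $C$ is large.

*Property (1).* Hoeffding's inequality and a union bound give failure probability at most $2^{s+1}|X|e^{-B^2/2}\le1/10$.

*Property (2).* Let $f$ be a polynomial of degree at most two in uniform signs, with $\mathbb Ef^2\le2$. Hypercontractivity [OD14, Chapter 9] gives $\|f\|_k\le(k-1)\|f\|_2$ for $k\ge2$. Hence
$$\mathbb E\,e^{f/8}\le\sum_{k\ge0}(\sqrt2\,e/8)^k\le2.$$
An average of $T$ independent variables of this kind therefore exceeds $B/2$ with probability at most $(2e^{-B/16})^T$.

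Take a $1/2$-net of the unit vectors $u\in\mathbb R^L$, and a $1/2$-net of the symmetric zero-diagonal matrices $N$ with $\|N\|_F=1$. Each has at most $5^{L^2}\le5^T$ elements.

The matrix in property (2) is symmetric with zero diagonal. So if either norm exceeds $B$, then for some net element the average of $y_i\langle u,\phi(x_i)\rangle$, or of $\phi(x_i)^\top N\phi(x_i)$, exceeds $B/2$. These variables have second moments $1$ and $2$ respectively. A union bound over inputs, signs and net elements gives failure probability at most
$$(2|X|)^T\cdot2\cdot5^T\cdot(2e^{-B/16})^T\le(40|X|e^{-B/16})^T\le1/10.$$

*Property (3).* For fixed $K$ and $z$, the two averages over $j$ are averages of $J$ independent variables in $[-1,1]$, with means $p$ and $0$. Each deviates by more than $p/s$ with probability at most $2e^{-Jp^2/(2s^2)}\le2e^{-B}$. The total failure probability is at most $2^{n+s+2}e^{-B}\le1/10$. ∎

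**Proof of Theorem 4.** *Property (1).* Assume first that $1-2\eta\ge1/s$, and let $c_K$ be the target. It is Bayes optimal, so its error is $\mathrm{OPT}$. We produce polynomially many candidates, one of which has error at most $\mathrm{OPT}+\varepsilon/2$ with probability at least $0.9$. Validation on fresh examples then completes the learner.

*Step 1: memorize the heavy inputs.* Put $\theta'=\varepsilon/(100T^2)$. Draw $m_0$ examples, and let $A'$ be the set of inputs that occur at least $m_0\theta'/2$ times. For a large enough polynomial $m_0$, Chernoff bounds show that with probability at least $0.98$:

- $A'$ contains every input of probability at least $\theta'$;
- the majority label at every $x\in A'$ equals $c_K(x)$.

The first candidate uses these majority labels on $A'$ and is constant elsewhere. It suffices if $\Pr[x\notin A']\le\varepsilon/2$, so assume otherwise.

Draw $O(T/\varepsilon)$ further examples and keep the first $T$ outside $A'$. With probability at least $0.99$ there are enough of them; if not, skip the remaining steps. Two of their inputs coincide with probability at most $\binom T2\cdot2\theta'/\varepsilon\le0.01$. Condition on distinct inputs $x_1,\dots,x_T$.

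*Step 2: find a vector correlated with the codeword.* Compute
$$v=\frac1T\sum_iy_i\phi(x_i),\qquad M=\frac1T\sum_i\phi(x_i)\phi(x_i)^\top-I.$$
Lemma 2 gives $\|v\|_2\le B$ and $\|M\|_F\le B$. Write $\hat r=r_K/\sqrt L$ and $\sigma_i=\sigma_K(x_i)$. We claim that, with probability at least $0.99$, some nonzero $u$ among $v$, the rows of $M$, and their negatives satisfies
$$\langle u,\hat r\rangle\ge\rho\|u\|_2.\tag{$\star$}$$

Suppose that $\frac1T\sum_i\sigma_i^2\ge1/2$. Since $|\sigma_i|\le B$, we have $\frac1T\sum_i|\sigma_i|\ge1/(2B)$. The labels are independent, and
$$\mathbb E[y_i\sigma_i]=(1-2\eta(x_i))\,|\sigma_i|\ge|\sigma_i|/s.$$
This holds at ties too, where both sides are zero. By Hoeffding's inequality, except with probability $e^{-T/(32s^2B^4)}<0.01$,
$$\langle v,\hat r\rangle=\frac1T\sum_iy_i\sigma_i\ge\frac1{4sB}\ge\rho\|v\|_2.$$

Suppose instead that $\frac1T\sum_i\sigma_i^2<1/2$. Then $\hat r^\top M\hat r<-1/2$. Writing $M_k$ for the rows of $M$,
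$$\sum_k\langle M_k,\hat r\rangle^2=\|M\hat r\|_2^2>\frac14\ge\frac1{4B^2}\sum_k\|M_k\|_2^2.$$
Some row therefore has $|\langle M_k,\hat r\rangle|>\|M_k\|_2/(2B)$. Since $\rho\le1/(2B)$, this proves $(\star)$.

*Step 3: round and decode.* For each of the $2L+2$ possible vectors $u$, consider the words $(\mathrm{sgn}(u_k-\tau))_{k\le L}$, where $\tau$ ranges over the reals that are not entries of $u$. There are at most $L+1$ such words. List decode each one, and add $c_{K'}$ as a candidate for every $K'$ found.

To see that $K$ is found, take $u$ satisfying $(\star)$. Positive scaling does not change its set of words, so assume $\|u\|_2^2=L$. Then $\langle u,r_K\rangle\ge\rho L$. Let $\bar u$ be $u$ with its entries clipped to $[-2/\rho,2/\rho]$. We have
$$\|u-\bar u\|_1\le\frac\rho2\|u\|_2^2=\frac{\rho L}2,\qquad\text{so}\qquad\langle\bar u,r_K\rangle\ge\frac{\rho L}2.$$
For $\tau$ uniform in $[-2/\rho,2/\rho]$, we have $\mathbb E\,\mathrm{sgn}(u_k-\tau)=\rho\bar u_k/2$. Some word therefore has inner product at least $\rho^2L/4$ with $r_K$, and its list contains $K$.

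This handles $1-2\eta\ge1/s$. If $\eta$ is constant and $1-2\eta<1/s$, then $s$ is bounded by a constant, and we take all $2^s$ concepts as candidates.

*Property (2).* We use agnostic boosting [KMV08, Fel10], in the following form. Suppose that, on every distribution with $\mathrm{OPT}\le1/2-\beta$, an algorithm finds a hypothesis with error at most $1/2-\gamma$. Then one can reach error $\mathrm{OPT}+2\beta+\varepsilon$ on every distribution, with overhead polynomial in $1/\gamma$ and $1/\varepsilon$.

Fix $\beta>0$, and pad $s$ so that $s\ge5/\beta$. Suppose some $g_K\in\mathrm{CIRC}_{n,s}$ has error at most $1/2-\beta$ on a distribution of pairs $(z,y)$. Equivalently, $\mathbb E[y\,g_K(z)]\ge2\beta$.

Append an independent uniform $j\in[J]$ to each input. By Lemma 2(3), for every $z$,
$$\big|\mathbb E_j\,c_K(z,j)-p\,g_K(z)\big|\le2p/s.$$
Hence $\mathbb E[y\,c_K(z,j)]\ge p(2\beta-2/s)$. The agnostic learner for $\mathcal C^3_{n,s}$, run with accuracy $p/s$, returns $h$ with
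$$\mathbb E[y\,h(z,j)]\ge p(2\beta-4/s).$$

Some fixed $j$ does at least as well. Testing all $J$ choices on fresh examples finds one with correlation at least $p(2\beta-5/s)\ge p\beta$.

We thus have a weak learner with $\gamma=p\beta/2$, and $1/\gamma$ is polynomial in $n$, $s$ and $1/\beta$. Boosting with $\beta=\varepsilon$ gives error at most $\mathrm{OPT}(\mathrm{CIRC}_{n,s})+3\varepsilon$. So $\mathrm{CIRC}$, and with it every class, is efficiently agnostically learnable with advice. ∎
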